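# A LINEARIZATION THEOREM FOR THE MAXIMUM BLOCK IMPROVEMENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate minimizer, the convergence factor of cyclic block relaxation is determined by the Hessian. Li, Uschmajew, and Zhang left open whether the maximum block improvement (MBI) method, whose iteration map is discontinuous, is likewise governed by its quadratic model. We show that this holds for almost every Hessian, but not for all. For any number and sizes of blocks, almost every positive definite Hessian, and every $C^2$ objective with that Hessian, the best uniform local convergence factor of MBI equals that of the model. Along every convergent, nonterminating sequence, the model predicts any fixed number of steps, except at a set of iterations of density zero. The same holds for the Gauss–Southwell rule. For $C^3$ objectives, almost every Hessian, and a given nearby starting point, almost every weighting of the blocks leaves only finitely many mispredicted choices. For scalar blocks, almost every Hessian with negative off-diagonal entries, and nearby starting points with nonnegative gradient, MBI becomes periodic, and the Hessian determines its possible orders and rates. In contrast, there are strongly convex polynomials in three variables that agree to any prescribed order at their minimizer and have different MBI rates. The linearization theorem applies at every local solution of the rank-one approximation problem for almost every tensor.

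**Key words.** maximum block improvement, Gauss–Southwell rule, linearization, convergence rate, invariant measure, rank-one tensor approximation

**AMS subject classifications.** 65K05, 90C26, 65F10, 37N40, 15A69

## 1. Introduction

The local speed of a nonlinear iteration is usually found by linearizing it. For the block Gauss–Seidel method this leads to a classical result [16, 17]: at a minimizer with positive definite Hessian $A$, the convergence factor is the spectral radius of the linear Gauss–Seidel iteration for $A$. Higher derivatives play no role.

The maximum block improvement (MBI) method of Chen, He, Li, and Zhang [8] updates the block that decreases the objective most. Its iteration map jumps wherever two blocks tie, and the surfaces of ties pass through the minimizer. Li, Uschmajew, and Zhang [11] proved local linear convergence by comparing single steps. They pointed out in [11, Section 3.1] that it is unclear whether MBI for the Hessian is the linearization of MBI. They also proposed, as a general principle covering the Gauss–Southwell rule, that the second-order model governs local contractivity.

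The difficulty appears at the second step. Near a tie, an arbitrarily small term can change the selected block. The two competing steps give almost the same improvement, but lead to different points and then to different sequences. A linearization theorem must therefore control how often a sequence comes close to a tie.

In this paper we show that ties can recur with positive frequency only if some *periodic* block order has an algebraic degeneracy, which we call a resonance. Almost every Hessian has no resonance, and for such Hessians we prove the principle. The argument needs no assumption on the long-term behavior of the greedy order. We also show that the principle is false without a condition on the Hessian.

Section 2 introduces the quadratic model and proves that resonances are exceptional. Section 3 contains the main result, Theorem 3.1, and a sharper version for weighted rules. In Section 4 we consider scalar blocks and Hessians with negative off-diagonal entries. For almost all of them we describe the asymptotic behavior of monotone sequences completely (Theorem 4.1). The same class contains the counterexample (Theorem 4.2). Section 5 treats rank-one approximation of tensors.

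**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\mathbf x\|=\langle \mathbf x,A\mathbf x\rangle^{1/2}$ for the energy norm. Superscripts denote blocks. A set $J\subseteq\mathbb N$ has density zero if $\#(J\cap[0,n])=o(n)$. The constant $C$ may change from line to line.

## 2. The MBI method and its quadratic model

### 2.1. Definitions

Let $X=X^1\times\dots\times X^d$, where $X^i=\mathbb R^{n_i}$, $d\ge3$, and $N=\sum_i n_i$. Throughout, $f$ is $C^2$ near a local minimizer, which we place at $0$, and $A=\nabla^2f(0)$ is positive definite. Its quadratic model is $f_A(\mathbf x)=\frac12\|\mathbf x\|^2$. Let $E_i:X^i\to X$ be the inclusion, and put

$$
r_i(\mathbf x)=E_i^TA\mathbf x,\qquad P_i=I-E_iA_{ii}^{-1}E_i^TA .
$$

As in [11], we use local responses: $T_i(\mathbf x)$ is obtained from $\mathbf x$ by minimizing $f$ over block $i$ near $0$. For strictly convex $f$ this is the global block minimizer. By the implicit function theorem,

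$$
T_i(\mathbf x)=P_i\mathbf x+o(\|\mathbf x\|),\qquad \nabla_if(T_i(\mathbf x))=0. \tag{2.1}
$$

A *greedy sequence* satisfies

$$
\mathbf x_{n+1}=T_{i_n}(\mathbf x_n),\qquad i_n\in\operatorname*{argmax}_iG_i(\mathbf x_n).
$$

The scores are $G_i(\mathbf x)=2(f(\mathbf x)-f(T_i(\mathbf x)))$ for MBI, and $G_i(\mathbf x)=|\nabla_if(\mathbf x)|^2$ for the Gauss–Southwell rule. We also allow these scores to be multiplied by positive weights. In all cases,

$$
G_i(\mathbf x)=g_i(\mathbf x)+o(\|\mathbf x\|^2),\qquad g_i(\mathbf x)=r_i(\mathbf x)^TW_i\,r_i(\mathbf x), \tag{2.2}
$$

with positive definite matrices $W_i$. A *model sequence* is a greedy sequence for $f_A$:

$$
\mathbf y_{n+1}=P_{i_n}\mathbf y_n,\qquad i_n\in\operatorname*{argmax}_ig_i(\mathbf y_n).
$$

A sequence *terminates* if it reaches $0$. For $\mathbf x\ne0$, the *gap* $\gamma(\mathbf x)$ is the difference between the two largest of the numbers $g_i(\mathbf x)/\|\mathbf x\|^2$. There is a *tie* at $\mathbf x$ if $\gamma(\mathbf x)=0$.

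After a linear change of variables in each block, with the corresponding change of $W_i$, we may assume $A_{ii}=I$. Then $\|P_i\mathbf x\|^2=\|\mathbf x\|^2-|r_i(\mathbf x)|^2$. Since $\max_ig_i$ is positive on the unit sphere, there is $q<1$ such that

$$
\|\mathbf x_{n+1}\|\le q\|\mathbf x_n\| \tag{2.3}
$$

for all model sequences and all greedy sequences starting near $0$. This is the estimate of [11, Theorem 3.1]. It is uniform for weights in a compact subset of $(0,\infty)^d$.

### 2.2. Relation to earlier work

Linear convergence of greedy relaxation, and upper bounds for its rate, are available in considerable generality [10, 11, 12, 14, 15]. These bounds do not identify the exact rate or compare the block choices for $f$ and $f_A$. Nor does the problem reduce to the cyclic case: Borodin and Kopecká [3] gave remotest projections in $\mathbb R^4$ whose order never becomes cyclic. We know of no earlier linearization theorem for these rules.

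Several ideas below come from other fields. Lemma 3.2 adapts the combination of recurrence and a chain condition used for weak forms of the dynamical Mordell–Lang problem [1, 9]. The description of a uniform growth rate by invariant measures is standard; see [18]. Counting itineraries while varying a parameter is used to prove generic periodicity of contracting switched systems [4, 7, 13], and the switched server of [6] is an early relative of the iteration in Section 4.1. The model iteration of Section 3, however, need not contract directions.

### 2.3. Nonresonant Hessians

A *word* is a finite nonempty sequence $u=(u_1,\dots,u_p)$ of block indices. Put $P_u=P_{u_p}\cdots P_{u_1}$. If $S$ is the set of letters of $u$, then $P_u$ preserves the space $X^S$ of vectors supported on the blocks in $S$. Let $M_u$ be its restriction to $X^S$. Since $P_l$ annihilates $X^l$,

$$
\operatorname{rank}M_u\le\nu(u):=\sum_{l\in S}n_l-\max_{l\in S}n_l. \tag{2.4}
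$$

**Definition 2.1.** The matrix $A$ is *nonresonant* for the given scores if every word $u$ has the following properties.

* **(N1)** $M_u$ has $\nu(u)$ nonzero eigenvalues, counted with multiplicity.
* **(N2)** If $i\ne j$, $\mathbf x\in\operatorname{range}M_u$, and $g_i(M_u^k\mathbf x)=g_j(M_u^k\mathbf x)$ for all $k\ge0$, then $r_i(\mathbf x)=0$.

Thus repeating a word cannot keep two scores equal forever unless both vanish.

**Theorem 2.2.** *Fix the block sizes, the diagonal blocks of $A$, and the matrices $W_i$. The off-diagonal blocks for which $A$ is resonant lie in a countable union of proper algebraic sets. In particular, almost every positive definite matrix is nonresonant for MBI and for the Gauss–Southwell rule.*

The proof makes the couplings of block $j$ imaginary, which turns $g_i-g_j$ into a sum of squares. It uses the following lemma, in which $P_l=I-E_lE_l^TB$ and $M_u$ are formed from a possibly nonsymmetric matrix $B$.

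**Lemma 2.3.** *Given a word $u$ and signs $s_1,\dots,s_d$, there is a real matrix $B$ with $B_{ll}=I$ and $B_{ml}=s_ls_mB_{lm}^T$ such that $M_u$ has $\nu(u)$ nonzero eigenvalues of pairwise different moduli.*

*Proof.* Only the blocks in $S$ matter. Suppose first that they are scalar. If all entries of $B$ are nonzero, then $P_m$ maps each hyperplane $\operatorname{range}P_l$ bijectively onto $\operatorname{range}P_m$, because its kernel, the $m$th coordinate axis, is not contained in that hyperplane. Hence $M_u$ has exactly $\#S-1$ nonzero eigenvalues.

We show by induction on $\#S$ that such a matrix can be chosen with these moduli distinct and below any given $\epsilon>0$. The case of one letter is trivial. Otherwise, delete a letter $m$ from $u$, obtaining $u'$, and choose a matrix for $u'$. Add the entries $B_{lm}=t$ and $B_{ml}=s_ls_mt$ for $l\ne m$. At $t=0$ we have $M_u=M_{u'}\oplus0$. For small $t\ne0$, there are $\#S-2$ eigenvalues close to the nonzero eigenvalues of $M_{u'}$, and the remaining nonzero eigenvalue is close to zero. This completes the induction.

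For general sizes, take every $B_{lm}$ rectangular diagonal. Then $M_u$ is a direct sum of scalar problems on the sets $S_k=\{l\in S:n_l\ge k\}$, for $1\le k\le\max_Sn_l$. Choose these problems successively, each with moduli smaller than all previous nonzero ones. The total number of nonzero eigenvalues is $\sum_k(\#S_k-1)=\nu(u)$. ∎

*Proof of Theorem 2.2.* Fix $u$ and $i\ne j$. Consider all complex symmetric matrices with identity diagonal blocks, and extend $g_i,g_j$ polynomially, without conjugation. Let $\mathcal G$ be the set where (N1) and (N2) hold for this $u,i,j$, with complex $\mathbf x$ allowed. In (N2) it suffices to test $k<N^2$, by the Cayley–Hamilton theorem for $M_u\otimes M_u$. Thus $\mathcal G$ is constructible, by Chevalley's theorem that projections of constructible sets are constructible. Consequently, either $\mathcal G$ or its complement lies in a proper algebraic set. It remains to exclude the first possibility.

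Let $D$ multiply block $j$ by $\sqrt{-1}$ and fix the other blocks. Take $s_j=-1$ and all other signs positive. As $B$ runs through the real matrices with the symmetry of Lemma 2.3, the matrix $A=DBD^{-1}$ runs through the symmetric matrices whose off-diagonal blocks are imaginary in block row and column $j$, and real elsewhere. A polynomial vanishing on a nonempty open subset of this family vanishes identically.

By Lemma 2.3 and (2.4), there is a nonempty open set of $B$ for which $M_u(B)$ has $\nu(u)$ nonzero eigenvalues $\lambda_a$ of distinct moduli. These eigenvalues are real, and the range of $M_u(B)$ has a basis of real eigenvectors $\mathbf v_a$. Since $M_u(A)=DM_u(B)D^{-1}$, property (N1) holds. Moreover,

$$
Q(\mathbf z):=(g_i-g_j)(D\mathbf z)=((B\mathbf z)^i)^TW_i(B\mathbf z)^i+((B\mathbf z)^j)^TW_j(B\mathbf z)^j .
$$

Let $\mathbf z=\sum_az_a\mathbf v_a$, with complex coefficients. Suppose that some $a$ has $z_a\ne0$ and $((B\mathbf v_a)^i,(B\mathbf v_a)^j)\ne0$. Choosing such an $a$ with $|\lambda_a|$ largest, we obtain

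$$
\lambda_a^{-2k}Q(M_u(B)^k\mathbf z)\longrightarrow z_a^2Q(\mathbf v_a)\ne0 .
$$

So if $Q(M_u(B)^k\mathbf z)=0$ for all $k$, there is no such $a$, and $r_i(D\mathbf z)=0$. This is (N2).

The complement of $\mathcal G$ therefore lies in a proper algebraic set, whose real points form a null set. There are only countably many triples $(u,i,j)$. ∎

We will use (N1) in the following form.

**Lemma 2.4.** *Let $A$ be nonresonant, $\mathbf x\ne0$, and $r_l(\mathbf x)=0$. If every block occurring in a word $v$ has size at most $n_l$, then $P_v\mathbf x\ne0$.*

*Proof.* Let $u$ be $l$ followed by $v$, with letter set $S$. By (N1), $\ker M_u=X^l$. If $P_v\mathbf x=0$, then $\mathbf x\in X^S$, since the other blocks are unchanged. Also $P_l\mathbf x=\mathbf x$, so $\mathbf x\in\ker M_u=X^l$. This gives $\mathbf x=P_l\mathbf x=0$, a contradiction. ∎

## 3. Local analysis by linearization

### 3.1. The main result

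Fix any way of breaking ties, so that each starting point has one greedy sequence. The *local convergence factor* $\rho(f)$ is the infimum of the numbers $s>0$ for which there are $C$ and a neighborhood $U$ of $0$ such that

$$
\|\mathbf x_n\|\le Cs^n\|\mathbf x_0\|\qquad\text{for all }\mathbf x_0\in U,\ n\ge0. \tag{3.1}
$$

For a differentiable iteration whose derivative has spectral radius below one, this definition gives that spectral radius.

Let $a_m$ be the maximum of $\|\mathbf y_m\|$ over all model sequences with $\|\mathbf y_0\|=1$, allowing every choice at ties. Since $a_{m+k}\le a_ma_k$, the limit

$$
\rho_A=\lim_{m\to\infty}a_m^{1/m}
$$

exists. It depends only on $A$ and the selection rule.

**Theorem 3.1.** *Let $f$ be $C^2$ near the minimizer $0$, with positive definite, nonresonant Hessian $A$.*

(i) *However ties are broken, $\rho(f)=\rho_A$. This remains true if a null set of starting points is omitted in (3.1). Moreover, some nonterminating model sequence without ties satisfies $\|\mathbf y_n\|^{1/n}\to\rho_A$.*

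(ii) *Let $(\mathbf x_n)$ be any nonterminating greedy sequence converging to $0$, and fix $m\in\mathbb N$ and $\epsilon>0$. For all $n$ outside a set of density zero, the model sequence with $\mathbf y_0=\mathbf x_n$ selects the blocks $i_n,\dots,i_{n+m-1}$ without ties, and*

$$
\|\mathbf y_k-\mathbf x_{n+k}\|\le\epsilon\|\mathbf x_{n+k}\|,\qquad 0\le k\le m.
$$

### 3.2. The frequency of ties

To prove the theorem, we pass to the directions of the iterates. Let $\Omega$ be the set of sequences $\omega=(\boldsymbol\xi_n,i_n)_{n\ge0}$ with $\|\boldsymbol\xi_n\|=1$ and

$$
g_{i_n}(\boldsymbol\xi_n)=\max_ig_i(\boldsymbol\xi_n),\qquad
P_{i_n}\boldsymbol\xi_n=\phi_n\boldsymbol\xi_{n+1},\qquad
r_{i_n}(\boldsymbol\xi_{n+1})=0, \tag{3.2}
$$

where $\phi_n=\|P_{i_n}\boldsymbol\xi_n\|$. It is compact in the product topology, and the shift $\sigma$ maps it into itself.

**Lemma 3.2.** *If $A$ is nonresonant and $\mu$ is a shift-invariant probability measure on $\Omega$, then $\phi_n>0$ and $\gamma(\boldsymbol\xi_n)>0$ for all $n$, $\mu$-almost surely.*

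*Proof.* For $\omega\in\Omega$, let $S(\omega)$ be its set of letters. Suppose that a largest block in $S(\omega)$ is updated at time $m$. Lemma 2.4, applied to $\boldsymbol\xi_{m+1}$, gives $\phi_n>0$ for all $n>m$. Thus no $\omega$ visits $\{\phi_0=0\}$ infinitely often, and this set has measure zero by Poincaré recurrence.

We may now assume that all $\phi_n$ are positive. Then $\mathbf y_n=\phi_0\cdots\phi_{n-1}\boldsymbol\xi_n$ is a model sequence. It tends to zero, and its blocks outside $S(\omega)$ never change. Hence

$$
\boldsymbol\xi_0\in X^{S(\omega)}. \tag{3.3}
$$

Fix $i\ne j$, put $Q=g_i-g_j$, and suppose that

$$
H=\{\omega:g_i(\boldsymbol\xi_0)=g_j(\boldsymbol\xi_0)=\max_lg_l(\boldsymbol\xi_0)\}
$$

has positive measure. Associate with $\omega$ the space of quadratic forms

$$
V(\omega)=\operatorname{span}\{Q\circ(P_{i_{n-1}}\cdots P_{i_0}):n\ge0,\ \sigma^n\omega\in H\}.
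$$

All its members vanish at $\boldsymbol\xi_0$. As the space of quadratic forms is finite-dimensional, $V(\omega)$ is spanned by finitely many members of a fixed countable family. The measurable function $V$ therefore takes only countably many values. Choose a value $V_0$ such that $H_0=H\cap\{V=V_0\}$ has positive measure.

By recurrence, there are $\omega\in H_0$ and arbitrarily large $p$ with $\sigma^p\omega\in H_0$. Choose $p$ so that $u=(i_0,\dots,i_{p-1})$ contains all of $S(\omega)$. By definition, $V(\sigma^p\omega)\circ P_u\subseteq V(\omega)$. Thus $V_0$ is invariant under composition with $P_u$. Since $Q\in V_0$,

$$
Q(P_u^k\boldsymbol\xi_0)=0\qquad\text{for all }k\ge0.
$$

The vector $\boldsymbol\xi_p$ is a positive multiple of $P_u\boldsymbol\xi_0$, so it lies in $\operatorname{range}M_u$ by (3.3). Property (N2) gives $r_i(\boldsymbol\xi_p)=0$. But $g_i(\boldsymbol\xi_p)$ is the largest score of a nonzero vector, which is a contradiction. ∎

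We obtain invariant measures by the usual averaging construction. Suppose that finite segments of lengths $L_k\to\infty$ satisfy (3.2) up to errors tending uniformly to zero. Continue each segment arbitrarily, and average the point masses at its first $L_k$ shifts. Any weak limit point of these averages is a shift-invariant probability measure supported on $\Omega$.

**Lemma 3.3.** *Let $A$ be nonresonant and $\eta>0$. There are $L\in\mathbb N$, $\delta>0$, and a neighborhood $U$ of $0$ with the following property. If $\mathbf x_0,\dots,\mathbf x_L\in U\setminus\{0\}$ satisfy*

$$
\mathbf x_{n+1}=T_{i_n}(\mathbf x_n),\qquad g_{i_n}(\mathbf x_n)\ge\max_ig_i(\mathbf x_n)-\delta\|\mathbf x_n\|^2, \tag{3.4}
$$

*then at most $\eta L$ indices $n<L$ satisfy*

$$
\min\{\gamma(\mathbf x_n),\ \|P_{i_n}\mathbf x_n\|/\|\mathbf x_n\|\}\le\delta. \tag{3.5}
$$

*Proof.* Otherwise, for every large $k$ there is a counterexample with $L=k$, $\delta=1/k$, and $U$ the ball of radius $1/k$. Its normalized points satisfy (3.2) up to errors tending to zero. For the last relation, use that $\nabla_{i_n}f(\mathbf x_{n+1})=0$ implies $r_{i_n}(\mathbf x_{n+1})=o(\|\mathbf x_{n+1}\|)$.

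Averaging gives an invariant measure $\mu$ on $\Omega$. For each $t>0$, the closed set $\{\min(\gamma(\boldsymbol\xi_0),\phi_0)\le t\}$ has $\mu$-measure at least $\eta$. Letting $t\to0$ contradicts Lemma 3.2. ∎

*Proof of Theorem 3.1.* (i) Fix $m$, and consider greedy sequences whose starting points tend to $0$. Along a subsequence, their first $m$ indices are constant and the vectors $\mathbf x_k/\|\mathbf x_0\|$, $k\le m$, converge. By (2.1) and (2.2), the limit is a model segment. Hence

$$
\limsup_{\mathbf x_0\to0}\|\mathbf x_m\|/\|\mathbf x_0\|\le a_m
$$

for all choices at ties. Iterating this estimate and using (2.3) gives $\rho(f)\le a_m^{1/m}$. Thus $\rho(f)\le\rho_A$.

For the converse, Lemma 2.4, applied to a largest block, shows that $a_m>0$. Average model segments attaining $a_m$ and let $m\to\infty$. Since $\log\phi_0\le0$ is upper semicontinuous, the resulting invariant measure satisfies

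$$
\int\log\phi_0\,d\mu\ge\log\rho_A .
$$

By the ergodic theorem, $n^{-1}\sum_{k<n}\log\phi_k$ converges almost surely, and its limit has the same integral as $\log\phi_0$. By the definition of $a_n$, this limit is at most $\log\rho_A$. It therefore equals $\log\rho_A$ almost surely. Lemma 3.2 now provides a nonterminating model sequence without ties such that $\|\mathbf y_0\|=1$ and $\|\mathbf y_n\|^{1/n}\to\rho_A$.

Fix $m$. The first $m$ choices of this sequence are strict. So every sufficiently small $\mathbf x_0$ in a narrow open cone around $\mathbf y_0$ makes the same choices for $f$, and satisfies $\|\mathbf x_m\|\ge\frac12\|\mathbf y_m\|\|\mathbf x_0\|$. If (3.1) holds outside a null set, then $2Cs^m\ge\|\mathbf y_m\|$ for every $m$. Hence $s\ge\rho_A$.

(ii) Given $\eta>0$, take $\delta$ from Lemma 3.3. Condition (3.4) holds for all large $n$. Thus the set of $n$ for which one of $n,\dots,n+m-1$ satisfies (3.5) has upper density at most $m\eta$.

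For every other sufficiently large $n$, we have $\gamma(\mathbf x_{n+k})>\delta$ for $k<m$, and $\|\mathbf x_{n+k}\|\ge(\delta/2)^k\|\mathbf x_n\|$ for $k\le m$. If the first $k$ choices agree, (2.1) gives

$$
\mathbf y_k-\mathbf x_{n+k}=o(\|\mathbf x_n\|)=o(\|\mathbf x_{n+k}\|).
$$

For $k<m$, the gap and (2.2) then force the next choices to agree and to be strict. This proves the assertion outside a set of upper density at most $m\eta$. Since $\eta$ is arbitrary, the exceptional set has density zero. ∎

### 3.3. Weighted rules

The exceptional iterations can be removed by perturbing the selection rule once, by an arbitrarily small amount. Let $w\in(0,\infty)^d$, and use the scores $w_iG_i$ for $f$ and $w_ig_i$ for the model. For the Gauss–Southwell rule, this is the same as changing the unit of length in each block.

By Theorem 2.2 and Fubini's theorem, almost every $A$ is nonresonant for almost every $w$.

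**Theorem 3.4.** *Let $f$ be $C^3$, and let its positive definite Hessian at $0$ be nonresonant for almost every $w$. For each compact box $K\subset(0,\infty)^d$ there is a neighborhood $U$ of $0$ such that the following holds for every $\mathbf x_0\in U$ and almost every $w\in K$.*

*Let $(\mathbf x_n)$ be a nonterminating weighted greedy sequence from $\mathbf x_0$, and let $0<\epsilon<1$. For all sufficiently large $n$, the weighted model sequence with $\mathbf y_0=\mathbf x_n$ selects $i_{n+k}$, without a tie, whenever $\|\mathbf x_{n+k}\|\ge\|\mathbf x_n\|^{2-\epsilon}$. Moreover,*

$$
\sup_{k\ge0}\|\mathbf y_k-\mathbf x_{n+k}\|=O(\|\mathbf x_n\|^{2-\epsilon}). \tag{3.6}
$$

Up to $\epsilon$, this is the accuracy that linearization has for a smooth iteration.

*Proof.* Choose a ball $U$ of radius at most one on which (2.3) holds for all $w\in K$, and fix $\mathbf x_0\in U$. Write $\gamma_w$ for the weighted gap. We first show that, for almost every $w$,

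$$
\gamma_w(\mathbf x_n)\ge e^{-\tau n}\quad\text{for every }\tau>0\text{ and all large }n. \tag{3.7}
$$

Fix $\tau>0$ and choose $\eta>0$ with $d^\eta<e^\tau$. Let $A$ be nonresonant for $\bar w\in K$, and apply Lemma 3.3 with these weights. There are a neighborhood $K'$ of $\bar w$ in $K$ and an index $n_0$ such that every nonterminating sequence from $\mathbf x_0$ with weights in $K'$ satisfies the hypotheses of that lemma from time $n_0$ on.

Arrange the initial index words of all these sequences in a tree. A word of length $n$ determines $\mathbf x_n$, because the maps $T_i$ do not depend on $w$. If a node at depth $n\ge n_0$ has two children, then two indices satisfy (3.4), so $\gamma_{\bar w}(\mathbf x_n)\le\delta$. Each path to depth $n$ thus contains at most $n_0+L+\eta n$ branching nodes. The tree has at most $Cd^{\eta n}$ nodes at that depth.

At a fixed node, $\gamma_w(\mathbf x_n)<e^{-\tau n}$ implies

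$$
|w_ig_i(\mathbf x_n)-w_jg_j(\mathbf x_n)|<e^{-\tau n}\|\mathbf x_n\|^2
$$

for a pair $i\ne j$ with $g_i(\mathbf x_n)\ge C^{-1}\|\mathbf x_n\|^2$. Such weights form a set of measure at most $Ce^{-\tau n}$. Since $\sum_nd^{\eta n}e^{-\tau n}<\infty$, the Borel–Cantelli lemma applies on $K'$. Countably many sets $K'$ cover the nonresonant weights, and countably many $\tau$ suffice. This proves (3.7).

Put $t=\|\mathbf x_n\|$. If $\|\mathbf x_{n+k}\|\ge t^{2-\epsilon}$, then $q^{n+k}\ge t^2$, so $n+k\le C\log(1/t)$. For large $n$, (3.7) gives $\gamma_w(\mathbf x_{n+k})\ge t^{\epsilon/2}$ for all these $k$.

The remainders in (2.1) and (2.2) are now of orders two and three. As long as the choices agree, the nonexpansiveness of the $P_i$ gives

$$
\|\mathbf y_k-\mathbf x_{n+k}\|\le C\sum_{l<k}\|\mathbf x_{n+l}\|^2\le Ct^2 .
$$

The numbers $g_i(\mathbf y_k)$, $g_i(\mathbf x_{n+k})$, and $G_i(\mathbf x_{n+k})$ then differ by at most $Ct^\epsilon\|\mathbf x_{n+k}\|^2$. This is negligible compared with the gap, so the next choices agree. Once $\|\mathbf x_{n+k}\|<t^{2-\epsilon}$, both sequences remain $O(t^{2-\epsilon})$ by (2.3). This proves (3.6). ∎

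## 4. Hessians with negative off-diagonal entries

We return to unweighted MBI and take scalar blocks. Let $\mathcal A$ be the set of symmetric $d\times d$ matrices with unit diagonal and negative off-diagonal entries, and let $\mathcal A_+$ consist of its positive definite members. Here $g_i=r_i^2$. In terms of the residual $r=A\mathbf x$, the map $P_i$ becomes

$$
R_ir=r-r_iAe_i ,
$$

and $R_i$ is a nonnegative matrix.

### 4.1. Eventual periodicity

For monotone sequences, linearization determines every possible asymptotic order and rate. We write $\operatorname{spr}$ for the spectral radius and $|u|$ for the length of a word.

**Theorem 4.1.** *For every $A$ in an open subset of $\mathcal A_+$ of full measure, there is a finite set of words $\mathcal U(A)$ with the following properties. Let $f$ be any $C^2$ function with minimizer $0$ and Hessian $A$ there.*

(i) *If $\mathbf x_0\ne0$ is sufficiently small and $\nabla f(\mathbf x_0)\ge0$ componentwise, then the MBI order eventually repeats a word $u\in\mathcal U(A)$, and*

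$$
\lim_{n\to\infty}\|\mathbf x_n\|^{1/n}=\operatorname{spr}(P_u)^{1/|u|}.
$$

(ii) *Every $u\in\mathcal U(A)$ occurs on an open set of such starting points whose closure contains $0$.*

*Proof.* Let $\Delta$ be the probability simplex, and let $\Phi_u$ be $R_u$ followed by normalization to coordinate sum one. An *entire orbit* is a sequence $(r^{(n)},i_n)_{n\in\mathbb Z}$ in which $r^{(n)}\in\Delta$, the index $i_n$ selects a largest entry, and $r^{(n+1)}=\Phi_{i_n}(r^{(n)})$. Let $\mathcal B$ be the set of $A\in\mathcal A_+$ having an entire orbit with a tie. It is relatively closed, by compactness. The first three steps show that it is null. Fix a closed ball $\mathcal K\subset\mathcal A_+$.

*Step 1: The past determines the residual.* No letter is repeated immediately. If $j$ is not selected during $k$ consecutive steps, its unnormalized residual after the first of them is at least a fixed fraction of the initial maximum, and it does not decrease afterwards. By (2.3), $k$ is bounded uniformly on $\mathcal K$. So there is $k_0$ such that any $k_0$ consecutive letters include all indices. Call words with these two properties admissible, and let $\Sigma$ be the compact set of admissible left-infinite words.

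For an admissible word $u$ of length $k_0$ and any $A\in\mathcal A$, all entries of $R_u$ are positive except for the zero row of its last letter. Indeed, the vector $e_l$ is unchanged until $l$ is selected, and from then on all its entries but the last updated one are positive. By Birkhoff's theorem [2], a nonnegative linear map whose image has finite projective diameter strictly contracts Hilbert's projective metric. Hence

$$
\operatorname{diam}\Phi_u(\Delta)\le C\vartheta^{|u|},\qquad\vartheta<1, \tag{4.1}
$$

for admissible words, uniformly on compact subsets of $\mathcal A$. Each $\omega\in\Sigma$ therefore determines a limit point $v(\omega,A)\in\Delta$. On an entire orbit, this is the residual with past $\omega$.

These functions extend holomorphically in $A$, uniformly in $\omega$. To see this, fix a compact convex set $\mathcal K'\subset\mathcal A$. The column sums of $R_u$ are uniformly comparable, since the columns of the product of its first $k_0$ factors are comparable entrywise. Differentiating the normalization and using (4.1) gives $|D\Phi_u|\le C\vartheta^{|u|}$ on $\Delta$. Choose a length for which this is at most $1/4$. For $A$ in a small complex neighborhood of $\mathcal K'$, the finitely many admissible maps of that length send a fixed complex neighborhood of $\Delta$, within the hyperplane of sum one, into itself with Lipschitz constant at most $1/2$. Their compositions converge uniformly. Thus $v(\omega,\cdot)$ is holomorphic there and depends continuously on $\omega$.

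*Step 2: No past forces a tie for all matrices.* Let $\omega\in\Sigma$ end in $p$. A tie can involve only indices $i\ne j$ different from $p$. We claim that $h=v_i(\omega,\cdot)-v_j(\omega,\cdot)$ is not identically zero on $\mathcal A$.

Take $A_{ip}=A_{pi}=-5$ and all other off-diagonal entries equal to $-2$. Definiteness is not needed here. Follow $\omega$ with unnormalized residuals ending at $v=v(\omega,A)$, and let $s_n>0$, $n<0$, be the entry selected at time $n$. Then $s_{n+1}\ge2s_n$, so

$$
v_i\ge5s_{-1},\qquad v_j\le2\sum_{n<0}s_n\le4s_{-1}.
$$

This proves the claim.

By Step 1, the functions $h$ form a compact family of analytic functions, none of which vanishes identically near $\mathcal K$. At each point, each of them has a nonzero directional derivative of some order $k\ge0$. This persists for nearby functions and points. If $k\ge1$ and $|\varphi^{(k)}|\ge\zeta>0$ on an interval, then $\{|\varphi|\le s\}$ has length at most $C_k(s/\zeta)^{1/k}$; see [5]. A finite covering and Fubini's theorem now give $\chi>0$ such that

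$$
\operatorname{vol}\{A\in\mathcal K:|h(A)|\le s\}\le Cs^\chi \tag{4.2}
$$

for all these $h$ and all $s>0$.

*Step 3: Few pasts occur.* Choose $\eta>0$ with $d^\eta\vartheta^\chi<1$. Let $A_0$ be a nonresonant interior point of $\mathcal K$, and take $L,\delta$ from Lemma 3.3 for $f_{A_0}$. By compactness, for $A$ near $A_0$, any $L$ consecutive points of an entire orbit include at most $\eta L$ with gap at most $\delta$. By (4.1), we can choose $m$ and shrink the neighborhood so that the last $m$ letters determine every normalized score to within $\delta/2$.

Form the tree of finite words occurring in entire orbits of these matrices. If a node at depth at least $m$ has two children, every orbit through that node has gap at most $\delta$ there. As in Theorem 3.4, the tree has at most $Cd^{\eta n}$ words of length $n$.

For each such word, fix an element of $\Sigma$ ending in it. If $A\in\mathcal B$ lies in the neighborhood, (4.1) shows that $|h(A)|\le C\vartheta^n$ for one of the associated functions. By (4.2), these matrices have measure at most $C(d^\eta\vartheta^\chi)^n$, which tends to zero. Together with Theorem 2.2, this proves that $\mathcal B$ is null.

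*Step 4: The nonlinear iteration.* Let $A\notin\mathcal B$. By compactness, its entire orbits have a uniformly positive gap. By (4.1), for some $m$ their last $m$ letters determine the next one. A two-sided orbit of a map on a finite set is periodic. Thus there are finitely many entire orbits, and all are periodic. Let $\mathcal U(A)$ consist of their minimal period words.

Near $0$, the mixed second derivatives of $f$ are negative. If the gradient is nonnegative and nonzero, an MBI step decreases the selected coordinate and increases all other gradient entries. So the gradient stays nonnegative and nonzero. By (2.1) and (2.2), every limit of shifts of the normalized gradient sequence is an entire orbit. Hence, eventually, any $m+1$ consecutive letters occur in an entire orbit. The order therefore becomes periodic with a word $u\in\mathcal U(A)$, and the normalized gradients approach the corresponding orbit. Its multiplier over one period is the Perron root of $R_u$, which equals $\operatorname{spr}(P_u)$. This proves (i).

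Finally, each periodic orbit has strict choices, and a power of its normalized return map contracts by a factor $1/2$ near it. The nonlinear error tends to zero with $\mathbf x$. Thus all sufficiently small points whose normalized gradient is close to the orbit follow its order forever. As $\nabla f$ is a local diffeomorphism, this proves (ii). ∎

### 4.2. Example: a rate that depends on higher derivatives

Neither Theorem 3.1 nor Theorem 4.1 holds for all Hessians.

**Theorem 4.2.** *For every even $k\ge4$ and every $\Lambda>1$, there are a $3\times3$ matrix $A\in\mathcal A_+$ and numbers $0<\Lambda\alpha<\beta<1$ such that the strongly convex polynomials*

$$
f_A,\qquad f_-=f_A+(x^3)^k,\qquad f_+=f_A+(x^2)^k
$$

*have the following properties.*

(i) *For almost every starting point, MBI for $f_A$ meets no tie and satisfies $\limsup_n\|\mathbf x_n\|^{1/n}\le\alpha$.*

(ii) *Every MBI sequence for $f_-$ satisfies this bound, and $\rho(f_-)\le\alpha$.*

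(iii) *On an open set of starting points whose closure contains $0$, MBI for $f_+$ satisfies $\|\mathbf x_n\|^{1/n}\to\beta$.*

*Proof.* We take

$$
A=\begin{pmatrix}1&-a&-c\\-a&1&-b\\-c&-b&1\end{pmatrix},\qquad
b(1+b)=(a-c)\bigl(c+a(1+b)\bigr). \tag{4.3}
$$

Here $a>0$ is small and fixed. The equation defines $b=b(c)$ near $b(0)=a^2$, and $c>0$ will be chosen last. Put

$$
\lambda=a\bigl(c+a(1+b)\bigr),\qquad\beta=\lambda^{1/3},\qquad\alpha=3a^{3/4}.
$$

Since $\beta\ge a^{2/3}$, we have $\Lambda\alpha<\beta<1$ for small $a$. Constants below may depend on $a$ and $k$, but not on $c$.

*The model with $c=0$.* From the residual $(0,1,0)$, updates $2,1$ lead to the tie $(0,a^2,a^2)$. Choosing $3$ completes the *short loop* $213$, which ends at $(0,a^2+a^4,0)$. Choosing $2$ gives

$$
(a^3,0,a^2+a^4)\longmapsto(a^3,a^4+a^6,0)\longmapsto(0,2a^4+a^6,0),
$$

and completes the *long loop* $21231$. We claim that a model segment without two consecutive short loops satisfies

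$$
\|\mathbf y_m\|\le C(2a^{3/4})^m\|\mathbf y_0\|. \tag{4.4}
$$

We may assume $\mathbf y_m\ne0$, and we measure residuals in the maximum norm. Once the residual is a multiple of $(0,1,0)$, the claim follows because a long loop has factor at most $3a^4$, and a short loop followed by a long loop has factor at most $6a^6$.

Before that time, blocks $1$ and $3$ are never updated consecutively, so every second letter is $2$. From $(r_1,0,r_3)$, the pair $32$ requires $|r_1|\le a^2|r_3|$ and gives $(r_1+a^3r_3,0,a^4r_3)$. Its factor is at most $2a^2$. The pair $12$ requires $|r_3|\le a|r_1|$ and gives $(a^2r_1,0,r_3+a^3r_1)$. Its factor is at most $2a$, and equals $a^2$ if the next letter is $1$. Group each remaining pair $12$ with the following pair $32$. Apart from boundedly many steps, all groups have factor at most $2a^{3/4}$ per step. This proves (4.4).

*The choice near the tie.* Now let $c>0$ be small. All three functions are even, so it suffices to consider gradients

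$$
(0,t,t+e),\qquad 0<t<t_0,\quad|e|\le t/2, \tag{4.5}
$$

with $t_0$ small. The entries of $A^{-1}$ are positive, uniformly as $c\to0$. Hence all coordinates are comparable to $t$, both at such a point and after an update of block $2$ or $3$. Along the update of a perturbed coordinate $l$, the second derivative exceeds one by at least $C^{-1}t^{k-2}$. Consequently, for some $\zeta>0$,

$$
\sqrt{G_l}\le\partial_lf-\zeta t^{k-1}.
$$

For an unperturbed coordinate, $\sqrt{G_l}=\partial_lf$. Thus $f_-$ can select block $3$ only if $e\ge\zeta t^{k-1}$, whereas $f_+$ must select it if $e>-\zeta t^{k-1}$.

If block $3$ is selected, the next two choices are $2$ and $1$. Write $\theta_l$ for the ratio of the step length to the selected gradient entry at update $l$. Then $\theta_1=1$, and $\theta_2,\theta_3=1+O(t^{k-2})$. The new gradient is $(0,t',t'+e')$. With

$$
s=t+b\theta_3(t+e),\qquad\kappa=\frac{(a-c)c}{1+b},
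$$

direct calculation using (4.3) gives

$$
\begin{aligned}
t'&=a\bigl(c\theta_3(t+e)+a\theta_2s\bigr),\\
e'&=\kappa\bigl(\theta_2s-(1+b)\theta_3(t+e)\bigr)=-\kappa e+O(\kappa t^{k-1}).
\end{aligned} \tag{4.6}
$$

In particular, $a^2t/2\le t'<t$, and the new gradient again satisfies (4.5) if $c$ is small.

For $f_A$ we have $e'=-\kappa e$, so block $3$ cannot be the strict choice twice in succession. For $f_-$, selection of block $3$ implies $e'\le C\kappa t^{k-1}<\zeta(t')^{k-1}$ when $c$ is small. Again it cannot be selected twice in succession.

*Proof of (i) and (ii).* Choose $m$ with $C(2a^{3/4})^m<\alpha^m$ in (4.4). For sufficiently small $c>0$ and $\mathbf x_0$, we claim that

$$
\|\mathbf x_m\|\le\alpha^m\|\mathbf x_0\| \tag{4.7}
$$

for all MBI sequences of $f_-$ and all sequences of $f_A$ without ties. Otherwise, rescale counterexamples with $c\to0$ and $\mathbf x_0\to0$. A subsequence with constant indices converges to a model segment for $c=0$ that violates (4.4). This segment contains two consecutive short loops, contrary to the preceding paragraph.

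Every MBI sequence of $f_-$ converges to $0$, since it is bounded and its cluster points are stationary [8]. Thus (4.7) proves (ii). For $c>0$, each $R_u$ maps onto the plane where the residual of its last letter vanishes, as in Lemma 2.3. Starting points that lead to a tie or to termination therefore lie in countably many proper subspaces. This proves (i).

*Proof of (iii).* By (4.6), the condition $|e|<\zeta t^{k-1}$ is preserved for $f_+$ when $c$ is small. Such points follow $321$ forever, and $t'/t\to\lambda$. The starting points that strictly select block $1$ and are mapped into this set form an open set. It contains $\mathbf z+2te_1$ whenever $\nabla f_+(\mathbf z)=(0,t,t)$ with small $t>0$, so its closure contains $0$. ∎

The sequences in (iii) also violate Theorem 3.1(ii): for small $\epsilon$, a model sequence without ties cannot follow them for six steps.

## 5. Results for best rank-one approximation of tensors

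Let $\mathcal F\in\mathbb R^{(n_1+1)\times\dots\times(n_d+1)}$, with all $n_i\ge1$, and let $F$ be its multilinear form. Up to scaling, best rank-one approximation is the problem

$$
\max\ F(x^1,\dots,x^d)\qquad\text{s.t.}\quad|x^i|=1,\quad i=1,\dots,d. \tag{5.1}
$$

MBI converges to a critical point of (5.1) whenever its first step gives a nonzero value [11, Theorem 4.2]. At a critical point $\mathbf x_*$ we use the charts $y^i\mapsto(x_*^i+y^i)/|x_*^i+y^i|$, $y^i\perp x_*^i$, of [11, Section 3.2]. Let $f$ be $-F$ in these charts.

**Theorem 5.1.** *For almost every tensor $\mathcal F$, the Hessian $A$ of $f$ at every local maximizer $\mathbf x_*$ of (5.1) is positive definite and nonresonant for MBI. The local convergence factor of MBI at $\mathbf x_*$ is therefore $\rho_A$, and Theorem 3.1(ii) holds for every nonterminating MBI sequence converging to $\mathbf x_*$. If $n_1=\dots=n_d$, every such sequence also satisfies*

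$$
\liminf_{n\to\infty}\frac{|\mathbf x_{n+1}-\mathbf x_*|}{|\mathbf x_n-\mathbf x_*|}>0. \tag{5.2}
$$

*Proof.* Let $\mathcal L$ be the space of tensors for which $(e_1,\dots,e_1)$ is critical. These are the tensors whose entries with exactly one index different from $1$ vanish, so $\mathcal L$ has codimension $N$. At this critical point,

$$
A_{ii}=\mathcal F_{1\dots1}I,\qquad A_{ij}=-C_{ij},
$$

where $C_{ij}$ consists of the entries whose indices differ from $1$ exactly in modes $i$ and $j$. These are independent coordinates on $\mathcal L$. By Theorem 2.2, the tensors for which $A$ is singular, or positive definite and resonant, form a null subset $\mathcal L_0\subset\mathcal L$.

Cover the product of spheres by finitely many open sets on which there are smooth orthogonal matrices $O_i(x^i)$ with $O_i(x^i)e_1=x^i$. On each of them,

$$
(\mathbf x,\mathcal H)\longmapsto\bigl(O_1(x^1)\otimes\dots\otimes O_d(x^d)\bigr)\mathcal H,\qquad\mathcal H\in\mathcal L,
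$$

is a smooth map between manifolds of equal dimension. The pairs with $\mathcal H\in\mathcal L_0$ therefore have a null image. Outside these images, every local maximizer has a nonsingular, hence positive definite, Hessian, and this Hessian is nonresonant.

The diagonal blocks show that $F(\mathbf x_*)>0$. Near $\mathbf x_*$, each block subproblem thus maximizes a nonzero linear functional on a sphere, and its unique solution is the local response. Theorem 3.1 applies.

If the block sizes are equal, Lemma 2.4 shows that every $P_j$ is injective on every subspace $\ker r_i$. The normalized iterates approach the union of these subspaces, by (2.1). Compactness then gives (5.2). ∎

In particular, the superlinear convergence tentatively suggested by the experiments in [11, Section 5] almost surely does not occur at local maximizers of Gaussian tensors with equal dimensions.

Two questions remain open for general Hessians. We have not shown that the exceptional iterations in Theorem 3.1(ii) are finite in number for typical sequences of unweighted MBI. Also, $\rho(f)$ is the best factor in the uniform estimate (3.1), and we have not shown that it is the supremum of the asymptotic rates of individual nonlinear sequences. Theorem 4.1 settles the corresponding questions for monotone sequences in its class.

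## REFERENCES

[1] J. P. Bell, D. Ghioca, and T. J. Tucker, *The dynamical Mordell–Lang problem for Noetherian spaces*, Funct. Approx. Comment. Math., 53 (2015), pp. 313–328.

[2] G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc., 85 (1957), pp. 219–227.

[3] P. A. Borodin and E. Kopecká, *Alternating projections, remotest projections, and greedy approximation*, J. Approx. Theory, 260 (2020); arXiv:1911.06176.

[4] H. Bruin and J. H. B. Deane, *Piecewise contractions are asymptotically periodic*, Proc. Amer. Math. Soc., 137 (2009), pp. 1389–1395.

[5] A. Carbery, M. Christ, and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc., 12 (1999), pp. 981–1015.

[6] C. Chase, J. Serrano, and P. J. Ramadge, *Periodicity and chaos from switched flow systems: contrasting examples of discretely controlled continuous systems*, IEEE Trans. Automat. Control, 38 (1993), pp. 70–83.

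[7] B. Chazelle, *Diffusive influence systems*, SIAM J. Comput., 44 (2015), pp. 1403–1442.

[8] B. Chen, S. He, Z. Li, and S. Zhang, *Maximum block improvement and polynomial optimization*, SIAM J. Optim., 22 (2012), pp. 87–107.

[9] W. Gignac, *Measures and dynamics on Noetherian spaces*, J. Geom. Anal., 24 (2014), pp. 1770–1793.

[10] M. Griebel and P. Oswald, *Greedy and randomized versions of the multiplicative Schwarz method*, Linear Algebra Appl., 437 (2012), pp. 1596–1610.

[11] Z. Li, A. Uschmajew, and S. Zhang, *On convergence of the maximum block improvement method*, SIAM J. Optim., 25 (2015), pp. 210–233. Numbering refers to MATHICSE report 30.2013.

[12] Z. Q. Luo and P. Tseng, *On the convergence of the coordinate descent method for convex differentiable minimization*, J. Optim. Theory Appl., 72 (1992), pp. 7–35.

[13] A. Nogueira, B. Pires, and R. A. Rosales, *Asymptotically periodic piecewise contractions of the interval*, Nonlinearity, 27 (2014), pp. 1603–1610.

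[14] J. Nutini, I. Laradji, and M. Schmidt, *Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence*, J. Mach. Learn. Res., 23 (2022); arXiv:1712.08859.

[15] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke, *Coordinate descent converges faster with the Gauss–Southwell rule than random selection*, in Proc. ICML, 2015; arXiv:1506.00552.

[16] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[17] J. M. Ortega and M. L. Rockoff, *Nonlinear difference equations and Gauss–Seidel type iterative methods*, SIAM J. Numer. Anal., 3 (1966), pp. 497–513.

[18] S. J. Schreiber, *On growth rates of subadditive functions for semiflows*, J. Differential Equations, 148 (1998), pp. 334–350.
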